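\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of the Kalman rank criterion and of the cost bound
$Ce^{C/T}$ for Stokes systems with constant couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Stokes systems with no-slip boundary condition in a smooth bounded
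connected domain of $\R^2$ or $\R^3$. They are coupled by a constant coercive
diffusion matrix and a constant zero-order matrix, and are controlled from
measurable sets of positive measure. Le Balc'h and de Teresa proved that
null-controllability is equivalent to a Kalman rank condition, and that the cost
is then at most $Ce^{C/T}$. We give a short proof of this theorem from textbook
facts. The deep ingredient of the original proof is the spectral estimate for
the Stokes operator, which rests on Carleman estimates and semiclassical
analysis at the boundary. We derive it from Hardy's inequality, separation of
variables in a ball and interior analyticity. The control argument then consists
of one Taylor expansion and one absorption.
\end{abstract}

\section{Introduction}

A basic question on coupled parabolic equations is whether they can be driven to
rest with fewer controls than unknowns. For a single heat equation,
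null-controllability goes back to \cite{LR95} and \cite{FI96}. For heat
equations with constant couplings, it is characterized by a rank condition of
Kalman type, see \cite{AKBDGB09}, and \cite{LZ19} for non-diagonalizable
diffusion. Space-time measurable control sets and time-dependent couplings were
treated recently in \cite{CLB26} and \cite{ALL26}. For coupled Stokes systems, a
Kalman criterion was obtained in \cite{TdTWZ24} with diagonal diffusion and an
open control set. Le Balc'h and de Teresa \cite{LBdT25} then allowed coercive
diffusion and measurable control sets, and bounded the cost by $Ce^{C/T}$. The
purpose of this paper is to prove their theorem by elementary means.

Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a smooth bounded connected open set
with outward unit normal $\nu$, and let $\omega_1,\dots,\omega_m\subset\Omega$
be measurable sets of positive measure. The system reads, for $1\leq i\leq n$,
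\begin{equation}\label{eq:system}
\left\{
\begin{array}{ll}
\displaystyle\partial_t y^{(i)}+\sum_{j=1}^n d_{i,j}(-\Delta y^{(j)}+\nabla p^{(j)})
+\sum_{j=1}^n q_{i,j}y^{(j)}=\sum_{j=1}^m r_{i,j}v^{(j)}1_{\omega_j}
&\text{in }(0,T)\times\Omega,\\
\nabla\cdot y^{(i)}=0&\text{in }(0,T)\times\Omega,\\
y^{(i)}=0&\text{on }(0,T)\times\partial\Omega,\\
y^{(i)}(0,\cdot)=y_0^{(i)}&\text{in }\Omega.
\end{array}\right.
\end{equation}
The velocities $y^{(i)}$ and the controls $v^{(j)}$ take values in $\R^N$. The
matrices $D=(d_{i,j})$, $Q=(q_{i,j})\in\R^{n\times n}$ and
$R=(r_{i,j})\in\R^{n\times m}$ are constant. The matrix $D$ need not be
symmetric, but for some $c>0$,
\begin{equation}\label{eq:coercive}
\langle Dz,z\rangle\geq c|z|^2\qquad\forall z\in\R^n.
\end{equation}

We use the abstract formulation of \cite{LBdT25}. Let
\[
\mathcal H:=\{y\in L^2(\Omega)^N\ ;\ \nabla\cdot y=0\text{ in }\Omega,\
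y\cdot\nu=0\text{ on }\partial\Omega\},
\]
let $\mathbb P$ be the orthogonal projection onto $\mathcal H$, and let
$\mathbb A:=-\mathbb P\Delta$ be the Stokes operator, with domain
$\mathcal H\cap[H^2(\Omega)\cap H^1_0(\Omega)]^N$. Set
\[
\mathbb L:=D\mathbb A+Q,\qquad
\mathcal U:=\prod_{j=1}^mL^2(\omega_j)^N,\qquad
\mathbb Bv:=\big(\mathbb P(1_{\omega_j}v^{(j)})\big)_{1\leq j\leq m}\in\mathcal H^m.
\]
The adjoint $\mathbb B^*$ restricts the $j$-th component to $\omega_j$. System
\eqref{eq:system} becomes
\begin{equation}\label{eq:abstract}
y'+\mathbb Ly=R\mathbb Bv,\qquad y(0)=y_0\in\mathcal H^n,
\end{equation}
and its Kalman operator is
\[
\mathbb K:\mathcal H^m\times\mathcal D(\mathbb A)^m\times\dots\times
\mathcal D(\mathbb A^{n-1})^m\to\mathcal H^n,\qquad
(w^{(1)},\dots,w^{(n)})\mapsto\sum_{i=1}^n\mathbb L^{i-1}Rw^{(i)}.
\]

\begin{definition}
We call \eqref{eq:abstract} null-controllable at time $T>0$ when each
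$y_0\in\mathcal H^n$ is steered to $y(T)=0$ by some $v\in L^2(0,T;\mathcal U)$.
\end{definition}

We prove the main theorem of \cite{LBdT25}.

\begin{theorem}\label{th:main}
Under the above assumptions, \eqref{eq:abstract} is null-controllable at a given
time $T>0$ if and only if
\begin{equation}\label{eq:kalman}
\ker\mathbb K^*=\{0\}.
\end{equation}
In that case there is $C=C(\Omega,\omega_1,\dots,\omega_m,D,Q,R)>0$ such that,
for all $T>0$, each $y_0\in\mathcal H^n$ is steered to $y(T)=0$ by a control
with
\begin{equation}\label{eq:cost}
\norm{v}_{L^2(0,T;\mathcal U)}\leq Ce^{C/T}\norm{y_0}_{\mathcal H^n}.
\end{equation}
\end{theorem}

We keep the plan of \cite{LZ19} and \cite{LBdT25}: observe the low frequencies
mode by mode, then use the decay of the high ones. The three ingredients of that
plan change as follows.
\begin{enumerate}
\item The spectral estimate for $\mathbb A$ is quoted in \cite{LBdT25} from
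\cite{CSSZ20}, where it is deduced from the case of open sets, due to
Chaves-Silva and Lebeau \cite{CSL16}. This is the hard part of the theorem,
because eliminating the pressure destroys the boundary condition. In
\cite{CSL16}, and in the extension \cite{CSFSS25}, this is overcome by Carleman
estimates and semiclassical pseudodifferential calculus. We use neither. For a
sum $u$ of eigenfunctions, Hardy's inequality shows that $\Delta u$ is not
concentrated in a thin boundary layer. An inequality in a ball, averaged over
the balls tangent to $\partial\Omega$, turns this into an interior lower bound.
No boundary trace has to be estimated.
\item The quantitative finite-dimensional estimate \cite[Lemma 3.1]{LZ19} is not
needed. A Taylor expansion on one short time interval is enough.
\item The Lebeau--Robbiano construction, with its alternating active and passive
phases and its series of costs, is replaced by one inequality
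$G(t)\leq I+\frac12G(t/2)$ for a bounded function $G$.
\end{enumerate}

To our knowledge, the boundary argument in the first point is new. The other
ideas have earlier sources. The harmonic extension in an extra variable comes
from \cite{LR95}, and the pressure is removed with the Laplacian in \cite{CG09}
and \cite{CSFSS25}. Measurable sets are reached through analyticity in
\cite{Ves99}, \cite{AE13} and \cite{CSSZ20}. Summing Bernstein inequalities with
geometric weights is a device of \cite{Kov01}. The splitting into propagating
and evanescent spherical waves is classical for the Helmholtz equation; see
\cite{BM20} for related three-ball inequalities. In the second point, the
determinant bound follows \cite{AKBDGB09} (see also \cite[Lemma 2.5]{ALL26}),
and Taylor expansion with equivalence of norms is used, for a finer estimate, in
\cite[Proposition 3.4]{CLB26}. The third point is Miller's direct method
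\cite{Mil10}, with a supremum in place of his telescoping series.

Section \ref{sec:nec} contains the eigenfunction expansion and the necessity of
\eqref{eq:kalman}. Section \ref{sec:spectral} proves the spectral estimate, and
Section \ref{sec:control} deduces sufficiency and \eqref{eq:cost}. A reader who
takes the spectral estimate as known, as is done in \cite{LBdT25}, can skip
Section \ref{sec:spectral}.

\section{Necessity of the rank condition}\label{sec:nec}

We write $\norm{\cdot}_X$ for the $L^2$ norm on a set $X$, and
$\norm{\cdot}:=\norm{\cdot}_\Omega$. We use the following facts on the Stokes
operator, see \cite[Chapter I, \S2]{Tem77}. It is self-adjoint, and $\mathcal H$
has an orthonormal basis of eigenfunctions
$\phi_k\in C^\infty(\overline\Omega)^N$, with eigenvalues
$0<\gamma_k\to\infty$ and smooth pressures $p_k$:
\begin{equation}\label{eq:eigen}
-\Delta\phi_k+\nabla p_k=\gamma_k\phi_k,\qquad\nabla\cdot\phi_k=0,\qquad
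\phi_k|_{\partial\Omega}=0.
\end{equation}
Moreover,
\begin{equation}\label{eq:H2}
\langle\mathbb Au,u\rangle=\norm{\nabla u}^2,\qquad
\norm{\Delta u}\leq C\norm{\mathbb Au}\qquad\forall u\in\mathcal D(\mathbb A).
\end{equation}

Elements of $\mathcal H^n$ are expanded as $\sum_kz_k\phi_k$ with $z_k\in\R^n$.
The operators $\mathbb L$ and $\mathbb K$ act on the $k$-th coefficient by the
matrices
\[
M_k:=\gamma_kD+Q,\qquad K_k:=[\,R\,|\,M_kR\,|\cdots|\,M_k^{n-1}R\,].
\]
Hence $\sum_kz_k\phi_k$ is orthogonal to the range of $\mathbb K$ exactly when
$K_k^*z_k=0$ for all $k$, and
\begin{equation}\label{eq:modes}
\ker\mathbb K^*=\{0\}\iff\ker K_k^*=\{0\}\text{ for all }k.
\end{equation}
The semigroup generated by $-\mathbb L^*$ is
$S(t)\sum_kz_k\phi_k=\sum_k(e^{-tM_k^*}z_k)\phi_k$. It is well defined because
differentiating $|e^{-tM_k^*}z|^2$ and using \eqref{eq:coercive} gives
\begin{equation}\label{eq:decay}
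|e^{-tM_k^*}z|\leq e^{(|Q|-c\gamma_k)t}|z|\qquad\forall t\geq0.
\end{equation}
By Duhamel's formula, the solution of \eqref{eq:abstract} satisfies, for all
$\varphi_0\in\mathcal H^n$,
\begin{equation}\label{eq:duality}
\langle y(T),\varphi_0\rangle=\langle y_0,S(T)\varphi_0\rangle
+\int_0^T\langle v(T-t),\mathbb B^*R^*S(t)\varphi_0\rangle_{\mathcal U}\,dt.
\end{equation}

\begin{proof}[Proof of necessity in Theorem \ref{th:main}]
This is the usual argument, as in \cite{LBdT25}. If \eqref{eq:kalman} fails,
then $K_k^*z=0$ for some $k$ and some $z\neq0$. Let $\varphi_0=z\phi_k$. By the
Cayley--Hamilton theorem, $R^*S(t)\varphi_0=0$ for all $t$. For
$y_0=S(T)\varphi_0\neq0$, \eqref{eq:duality} gives
$\langle y(T),\varphi_0\rangle=\norm{y_0}^2\neq0$, whatever the control.
\end{proof}

\section{Sufficiency of the rank condition and cost estimate}

From now on $C\geq1$ denotes a constant that may change from line to line and
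depends only on the fixed sets and matrices. The parameters $\lambda$ and $\mu$
are at least $1$, so that constants and fixed powers of $\lambda$ can be
absorbed in $e^{C\lambda}$, and likewise for $\mu$.

Our first task is to prove the spectral estimate of \cite{CSL16} and
\cite{CSSZ20}.

\begin{proposition}\label{prop:spectral}
Let $\omega\subset\Omega$ be measurable with $|\omega|>0$. There is
$C=C(\Omega,\omega)$ such that, for all $\lambda\geq1$ and all
$u=\sum_{\gamma_k\leq\lambda^2}a_k\phi_k$ with $a_k\in\R$,
\[
\norm{u}\leq e^{C\lambda}\norm{u}_\omega.
\]
\end{proposition}

\subsection{The spectral estimate for the Stokes operator}\label{sec:spectral}

Let $\delta$ be the signed distance to $\partial\Omega$, positive in $\Omega$.
We use two more textbook facts. The first is Hardy's inequality
$\norm{u/\delta}\leq C\norm{\nabla u}$ for $u\in H^1_0(\Omega)$, see
\cite[\S1.4.4]{Gri85}. The second is that a harmonic function $U$ on an open set
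$X$ satisfies $|\partial^\alpha U|\leq C^{|\alpha|+1}\alpha!\,\norm{U}_X$ on each
$X'\Subset X$, with $C=C(X,X')$, see \cite[\S2.2.3]{Eva10}.

The first two lemmas concern smooth functions $w$ with values in a real Hilbert
space $E$ such that
\begin{equation}\label{eq:helm}
\Delta w=\Lambda w,\qquad\Lambda\in\mathcal L(E)\text{ independent of }x,\qquad
\norm{\Lambda}_{\mathcal L(E)}\leq\mu^2.
\end{equation}
No boundary condition is imposed, and the constants do not depend on $E$,
$\Lambda$ or $\mu$.

\begin{lemma}\label{lem:ball}
Let $B=B(x_0,\rho)\subset\R^N$, $B'=B(x_0,\rho/2)$ and
$\chi(x)=\rho^2-|x-x_0|^2$. There is $C=C(N,\rho)$ such that every solution
$w\in C^\infty(\overline B;E)$ of \eqref{eq:helm} satisfies
\[
\norm{\chi w}_B\leq\frac C\mu\norm{w}_B+e^{C\mu}\norm{w}_{B'}.
\]
\end{lemma}

\begin{proof}
Take $x_0=0$. If $f$ solves \eqref{eq:helm} and $\eta$ is smooth and vanishes on
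$\partial B$, an integration by parts gives
\begin{equation}\label{eq:cacc}
\int_B|\nabla(\eta f)|^2
=\int_B\big(|\nabla\eta|^2|f|^2-\eta^2\langle\Lambda f,f\rangle\big)
\leq\int_B\big(|\nabla\eta|^2+\mu^2\eta^2\big)|f|^2.
\end{equation}
Let $\mathbb S$ be the unit sphere. Split $w=w^\flat+w^\sharp$, where $w^\flat$
collects the spherical harmonics whose eigenvalue for $-\Delta_{\mathbb S}$ is
at most $2\rho^2\mu^2$. The two parts are orthogonal on each sphere $|x|=r$.
Both are smooth solutions of \eqref{eq:helm}, since $w^\flat$ is a weighted
average of the functions $w\circ g$, $g\in O(N)$.

The angular derivatives alone give
$\norm{\nabla(\chi w^\sharp)}_B^2\geq2\mu^2\norm{\chi w^\sharp}_B^2$. So
\eqref{eq:cacc} with $\eta=\chi$ yields
\[
\mu\norm{\chi w^\sharp}_B\leq2\rho\norm{w}_B.
\]

The function $W(r):=w^\flat(r\,\cdot)\in L^2(\mathbb S;E)$ solves
$W''=-\frac{N-1}rW'-r^{-2}\Delta_{\mathbb S}W+\Lambda W$. On $[\rho/8,\rho]$ we
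thus have $\norm{W''}_{\mathbb S}\leq
C(\norm{W'}_{\mathbb S}+\mu^2\norm{W}_{\mathbb S})$, and the energy
$\mathcal E:=\mu^2\norm{W}_{\mathbb S}^2+\norm{W'}_{\mathbb S}^2$ satisfies
$|\mathcal E'|\leq C\mu\mathcal E$. Gronwall's lemma gives
\[
\max_{[\rho/8,\rho]}\mathcal E\leq e^{C\mu}\int_{\rho/8}^{\rho/4}\mathcal E\,dr
\leq e^{C\mu}\norm{w^\flat}_{B'}^2.
\]
The last step is \eqref{eq:cacc} with $\eta\in C_c^\infty(B')$ equal to $1$ on
$B(0,\rho/4)$. Hence $\norm{\chi w^\flat}_B\leq e^{C\mu}\norm{w}_{B'}$, and we
add the two bounds.
\end{proof}

Averaging over tangent balls gives the same inequality in $\Omega$.

\begin{lemma}\label{lem:domain}
There are an open set $\Omega'\Subset\Omega$ and a constant $C$, depending only
on $\Omega$, such that every solution $w\in C^\infty(\overline\Omega;E)$ of
\eqref{eq:helm} satisfies
\[
\norm{\delta w}\leq\frac C\mu\norm{w}+e^{C\mu}\norm{w}_{\Omega'}.
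\]
\end{lemma}

\begin{proof}
The function $\delta$ is Lipschitz on $\R^N$ and smooth near $\partial\Omega$,
with $\nabla\delta=-\nu$ on $\partial\Omega$. So for some $\rho>0$,
\[
|\delta(x)+\nu(\sigma)\cdot(x-\sigma)|\leq\frac{|x-\sigma|^2}{4\rho}
\qquad\forall x\in\R^N,\ \sigma\in\partial\Omega.
\]
The ball $B_\sigma:=B(\sigma-\rho\nu(\sigma),\rho)$ has the weight
$\chi_\sigma(x)=-2\rho\,\nu(\sigma)\cdot(x-\sigma)-|x-\sigma|^2$. Therefore
\begin{equation}\label{eq:chi}
2\rho\delta(x)-\tfrac32|x-\sigma|^2\leq\chi_\sigma(x)
\leq2\rho\delta(x)-\tfrac12|x-\sigma|^2.
\end{equation}
In particular $B_\sigma\subset\Omega$ and
$B_\sigma'\subset\Omega':=\{\delta>\rho/4\}$.

Let $x\in\Omega$ and $r=\sqrt{\rho\delta(x)}$. By \eqref{eq:chi},
$x\in B_\sigma$ forces $|x-\sigma|<2r$, while $|x-\sigma|\leq r$ implies
$\chi_\sigma(x)\geq\rho\delta(x)/2$. If $x\notin\Omega'$, then
$\delta(x)\leq r/2$, so $|x-\sigma|\leq r$ holds for all $\sigma$ within $r/2$
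of a boundary point nearest to $x$. With $\beta=(N-1)/2$, it follows that
\[
\int_{\partial\Omega}1_{B_\sigma}\,d\sigma\leq C\delta^\beta
\quad\text{in }\Omega,\qquad
\int_{\partial\Omega}1_{B_\sigma}\chi_\sigma^2\,d\sigma\geq C^{-1}\delta^{\beta+2}
\quad\text{in }\Omega\setminus\Omega'.
\]
Apply Lemma \ref{lem:ball} in $B_\sigma$, square, and integrate in $\sigma$.
Adding the trivial bound on $\Omega'$, we get
\[
\int_\Omega\delta^{\beta+2}|w|^2\leq h^2\int_\Omega\delta^\beta|w|^2
+e^{C\mu}\norm{w}_{\Omega'}^2,\qquad h:=C/\mu.
\]
Since $h^\beta(\delta^2-h^2)\leq\delta^\beta(\delta^2-h^2)$ everywhere in
$\Omega$, this gives
$\norm{\delta w}^2-h^2\norm{w}^2\leq h^{-\beta}e^{C\mu}\norm{w}_{\Omega'}^2$,
which proves the lemma.
\end{proof}

In the interior we use a classical form of the two-constants theorem. We include
its proof.

\begin{lemma}\label{lem:holo}
Let $\mathcal O\subset\mathbb C^N$ be open and connected, let
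$F\subset\mathcal O$ be compact and nonempty, and let
$\omega\subset\mathcal O\cap\R^N$ have positive measure in $\R^N$. There is $C$
such that every holomorphic $f:\mathcal O\to\mathbb C^N$ with $|f|\leq1$
satisfies $(\max_F|f|)^C\leq C\norm{f}_\omega$.
\end{lemma}

\begin{proof}
After shrinking $\omega$ and translating, $\omega\subset[-r,r]^N$ and
$\overline V^N\subset\mathcal O$, where $V$ is the half-disc
$\{|\zeta|<2r,\ \operatorname{Im}\zeta>0\}$. Fix a ball $Z\Subset V^N$. The
function $g=-\log|f|\geq0$ is superharmonic or identically $+\infty$, both in
each variable and jointly. Seen from a compact subset of $V$, the harmonic
measure of $V$ is at least $C^{-1}dx$ on $[-r,r]$. Using this in each variable
in turn gives $\int_\omega g\leq C\inf_Zg$.

If $|z-z'|\leq\varepsilon$ and $B(z,4\varepsilon)\subset\mathcal O$, the mean
value inequality on balls of radius $3\varepsilon$ gives
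$\inf_{B(z',\varepsilon)}g\leq3^{2N}\inf_{B(z,\varepsilon)}g$. For small fixed
$\varepsilon$, chains of such balls of bounded length join each point of $F$ to
the centre of $Z$. So $\inf_Zg\leq C\inf_Fg$, and by Jensen's inequality,
\[
\frac1{|\omega|}\int_\omega|f|^2\geq\exp\Big(-\frac2{|\omega|}\int_\omega g\Big)
\geq\exp\big(-2C\inf_Fg\big)=\big(\max_F|f|\big)^{2C}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
Normalize $\norm{\nabla u}^2=\sum\gamma_ka_k^2=1$. Then $\norm{u}\leq C$, and we
must show that $\norm{u}_\omega\geq e^{-C\lambda}$.

\emph{Step 1: removing the pressure.} The divergence of \eqref{eq:eigen} gives
$\Delta p_k=0$, so $\Delta^2\phi_k=-\gamma_k\Delta\phi_k$. For $j\geq1$ set
\[
w_j:=(2\lambda)^{2-2j}\Delta^ju
=\Delta\sum_{\gamma_k\leq\lambda^2}\Big(-\frac{\gamma_k}{4\lambda^2}\Big)^{j-1}a_k\phi_k.
\]
By \eqref{eq:H2},
\begin{equation}\label{eq:bernstein}
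\norm{w_j}\leq C4^{-j}\norm{\mathbb Au}\leq C4^{-j}\lambda.
\end{equation}
The function $w=(w_j)_{j\geq1}$ takes values in $E=\ell^2(\mathbb N^*;\R^N)$,
and is smooth on $\overline\Omega$ because the sum over $k$ is finite. Since
$\Delta w_j=4\lambda^2w_{j+1}$, it solves \eqref{eq:helm} for any
$\mu\geq2\lambda$, with $\Lambda$ equal to $4\lambda^2$ times the shift.

\emph{Step 2: leaving the boundary.} By Hardy's inequality,
\[
1=-\int_\Omega u\cdot\Delta u\leq\norm{u/\delta}\,\norm{\delta w_1}
\leq C\norm{\delta w}.
\]
Lemma \ref{lem:domain} and \eqref{eq:bernstein} now give
$1\leq C\lambda/\mu+e^{C\mu}\norm{w}_{\Omega'}$. Taking for $\mu$ a large fixed
multiple of $\lambda$, we obtain $\norm{w}_{\Omega'}\geq e^{-C_1\lambda}$. By
\eqref{eq:bernstein} there is an integer $J\leq C\lambda$ with
$\sum_{j>J}\norm{w_j}\leq\frac12e^{-C_1\lambda}$. Hence
\begin{equation}\label{eq:interior}
\sum_{j=1}^J\norm{w_j}_{\Omega'}\geq\tfrac12e^{-C_1\lambda}.
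\end{equation}

\emph{Step 3: reaching $\omega$.} Since $\Delta^2\phi_k=-\gamma_k\Delta\phi_k$,
the function
\[
U(s,x):=u(x)-\sum_{\gamma_k\leq\lambda^2}
\frac{\cosh(s\sqrt{\gamma_k})-1}{\gamma_k}\,a_k\Delta\phi_k(x)
\]
is harmonic in $(-1,1)\times\Omega$. It equals $u$ at $s=0$, and
$\norm{U(s,\cdot)}\leq Ce^\lambda$ by \eqref{eq:H2}. Fix a connected open set
$\Omega''$ with $\Omega'\Subset\Omega''\Subset\Omega$ and
$|\omega\cap\Omega''|>0$. On $\Omega''$ we have
$|\partial^\alpha u|\leq C^{|\alpha|+1}\alpha!\,e^\lambda$. So $u$ extends
holomorphically to $\mathcal O=\Omega''+iB(0,\varepsilon)$, where
$|u|\leq C_2e^\lambda$, with $\varepsilon$ and $C_2$ independent of $u$ and
$\lambda$.

Let $F\subset\mathcal O$ be the union of the closed polydiscs of a small fixed
radius $r$ centred in $\overline{\Omega'}$. The operator $\Delta^j$ is a sum of
$N^j$ derivatives of order $2j$. For $j\leq J\leq C\lambda$, Cauchy's
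inequalities therefore give, on $\Omega'$,
\[
|w_j|\leq(2\lambda)^{2-2j}N^j\Big(\frac{2j}r\Big)^{2j}\max_F|u|
\leq4\lambda^2C^j\max_F|u|\leq e^{C\lambda}\max_F|u|.
\]
By \eqref{eq:interior}, $\max_F|u|\geq e^{-C\lambda}$. Lemma \ref{lem:holo},
applied to $u/(C_2e^\lambda)$ and $\omega\cap\Omega''$, yields
$\norm{u}_\omega\geq e^{-C\lambda}$.
\end{proof}

\subsection{Observability by a single absorption}\label{sec:control}

We now assume \eqref{eq:kalman}. Let $\mathcal P_\lambda\subset\mathcal H^n$ be
the space of sums $\sum_{\gamma_k\leq\lambda^2}z_k\phi_k$.

\begin{proposition}\label{prop:low}
For all $\lambda\geq1$ and $\psi\in\mathcal P_\lambda$,
\[
\norm{\psi}\leq e^{C\lambda}
\norm{\mathbb B^*R^*S(\cdot)\psi}_{L^2(0,1/\lambda;\,\mathcal U)}.
\]
\end{proposition}

\begin{proof}
The number $\det(K_kK_k^*)$ is the value at $\gamma_k$ of a fixed polynomial,
and it is positive by \eqref{eq:modes}. As $\gamma_k\to\infty$, it has a
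positive lower bound independent of $k$. Let $\gamma_k\leq\lambda^2$. Then
$|M_k|\leq C\lambda^2$, so the $n$ singular values of $K_k^*$ are at most
$C\lambda^{2(n-1)}$. Their product is bounded below, and thus
\[
|K_k^*z|\geq C^{-1}\lambda^{-\theta}|z|\qquad\forall z\in\R^n,\qquad
\theta:=2(n-1)^2.
\]
For $0<h\leq\lambda^{-2}$ and $s\in[0,1]$, Taylor's formula gives
\[
\Big|R^*e^{-shM_k^*}z-\sum_{i=0}^{n-1}\frac{(-sh)^i}{i!}R^*(M_k^*)^iz\Big|
\leq C(h\lambda^2)^n|z|.
\]
The vectors $R^*(M_k^*)^iz$ are the blocks of $K_k^*z$. All norms on polynomials
in $s$ of degree less than $n$ are equivalent, so
\[
\Big(\int_0^1|R^*e^{-shM_k^*}z|^2ds\Big)^{1/2}
\geq h^{n-1}\big(C^{-1}\lambda^{-\theta}-Ch\lambda^{2n}\big)|z|.
\]
With this $C$, choose $h=\lambda^{-\theta-2n}/(2C^2)$ and set $t=sh$. We obtain
\[
|z|^2\leq e^{C\lambda}\int_0^{1/\lambda}|R^*e^{-tM_k^*}z|^2dt.
\]
Summing over the modes of $\psi$ gives
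$\norm{\psi}^2\leq e^{C\lambda}\int_0^{1/\lambda}\norm{R^*S(t)\psi}^2dt$. It
remains to apply Proposition \ref{prop:spectral}, with $\omega=\omega_j$, to the
$j$-th component of $R^*S(t)\psi$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
We may assume $T\leq1$. Indeed, for $T>1$ we extend by zero the control for time
$1$, whose cost does not depend on $T$. Let $\varphi_0\in\mathcal H^n$ and
\[
\varphi(t):=S(t)\varphi_0,\qquad
I:=\norm{\mathbb B^*R^*\varphi}_{L^2(0,T;\mathcal U)}.
\]
For $0<t\leq T/2$ and $\lambda\geq1/t$, write $\varphi(t)=\psi+\psi^\perp$ with
$\psi\in\mathcal P_\lambda$ and $\psi^\perp\in\mathcal P_\lambda^\perp$. We have
$S(s)\psi=\varphi(t+s)-S(s)\psi^\perp$ and $t+1/\lambda\leq T$. So Proposition
\ref{prop:low} and \eqref{eq:decay} give
\[
\norm{\psi}\leq e^{C\lambda}\big(I+C\norm{\psi^\perp}\big),\qquad
\norm{\psi^\perp}\leq Ce^{-c\lambda^2t/2}\norm{\varphi(t/2)}.
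\]
Hence, with $C_3$ independent of $T$, $t$, $\lambda$ and $\varphi_0$,
\begin{equation}\label{eq:onestep}
e^{-C_3\lambda}\norm{\varphi(t)}\leq I+e^{-c\lambda^2t/2}\norm{\varphi(t/2)}.
\end{equation}
Fix $b\geq1$ such that $cb^2/2-2C_3b\geq1$, and set
$G(t):=e^{-C_3b/t}\norm{\varphi(t)}$. For $\lambda=b/t$, \eqref{eq:onestep}
yields
\[
G(t)\leq I+e^{-1/t}G(t/2)\leq I+\tfrac12G(t/2)\qquad\forall t\in(0,T/2].
\]
The function $G$ is bounded on $(0,T/2]$, so its supremum there is at most $2I$.
Consequently
\[
\norm{\varphi(T)}\leq C\norm{\varphi(T/2)}\leq Ce^{C/T}I.
\]

Given $y_0\in\mathcal H^n$, the linear form
$\mathbb B^*R^*\varphi\mapsto-\langle y_0,\varphi(T)\rangle$ is therefore well
defined on a subspace of $L^2(0,T;\mathcal U)$, with norm at most
$Ce^{C/T}\norm{y_0}$. By the Riesz theorem it is represented by a function
$t\mapsto v(T-t)$, where $v$ satisfies \eqref{eq:cost}. For this control,
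\eqref{eq:duality} gives $\langle y(T),\varphi_0\rangle=0$ for all $\varphi_0$,
that is, $y(T)=0$.
\end{proof}

\end{document}
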